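\documentclass[authoryear,preprint,3p,times,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{exam}{Example}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\begin{frontmatter}
\title{Quadratically many optima and a tight comparison-based lower bound for the non-convex relaxation of the chance-constrained binary knapsack problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The chance-constrained binary knapsack problem with $n$ independent normal weights has a non-convex continuous relaxation, which Kim and Lee solved in $O(n^3\log n)$ time. We study how far this running time can be reduced. For every $n\geq5$ with $n\equiv1\pmod 4$, we construct an instance with polynomially bounded integer data whose relaxation has exactly $(n+1)^2/4$ optimal solutions, no two with the same variance. We then prove, without any complexity hypothesis, that comparison-based algorithms on real data need $\Omega(n^2)$ steps, even with randomization. These algorithms may test arbitrary polynomials in the data of a bounded number of items, test subsets for feasibility, and compare the profits of basic solutions. They include the algorithm of Kim and Lee and an $O(n^2)$-time algorithm that we describe, so the bound is tight in this model. For unrestricted algorithms, we give a reduction: solving the relaxation in truly subquadratic time would give a truly subquadratic algorithm for the length of the longest arithmetic progression in a subset of $\{0,\ldots,n\}$.
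\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The binary knapsack problem asks for a most profitable subset of the items $N=\{1,\ldots,n\}$, with profits $c_j>0$ and weights $a_j>0$, whose total weight is at most $b$. Much of its practical tractability comes from its continuous relaxation. A greedy rule solves this relaxation \citep{dantzig}, even in linear time \citep{balas}, and the solution yields both an upper bound and a 1/2-approximation.

In the chance-constrained binary knapsack problem (CKP), the weights are independent normal variables with means $a_j$ and variances $\sigma_j^2$, and the selected items must fit with probability at least $\rho$. Fix $\rho\in(1/2,1)$ and put $v_j=\Phi^{-1}(\rho)^2\sigma_j^2$, where $\Phi$ is the standard normal distribution function. A binary vector $x$ is then feasible exactly when
\[
g(x):=a^\top x+\sqrt{v^\top x}\leq b .
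\]
We regard $c,a,v,b$ as the data and call $v^\top x$ the variance of $x$. For $S\subseteq N$, let $F(S)$ be the value of $g$ at the incidence vector of $S$. As usual, we assume $F(\{j\})\leq b<F(N)$ for all $j$. Dropping integrality from this formulation of \citet{goyal} gives the \textit{non-convex relaxation}
\[
z_{NC}=\max\left\{c^\top x: g(x)\leq b,\; x\in[0,1]^n\right\}.
\]

\citet{an09} solved this relaxation in polynomial time for integer profits at most $n$. \citet{kim} showed that its bound is at least as strong as those of the second-order cone and polymatroid relaxations, and is within a factor of two of the optimal value of the CKP. They solved it for arbitrary profits in $O(n^3\log n)$ time by comparing $O(n^2)$ greedy solutions. A pruning step discarded most of these solutions in their experiments, and they closed by asking for a more efficient method. This raises the question of whether the relaxation, like its deterministic counterpart, can be solved in nearly linear time. We know of no earlier superlinear lower bound for it.

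The closest earlier work is geometric. The relaxation depends on $x$ through three linear functions, so it is a problem about a three-dimensional zonotope with $n$ generators. A planar section of such a zonotope can have $\Omega(n^2)$ vertices \citep{eppstein,rorig}. This alone says little about the relaxation, since most vertices could be far from optimal. To be optimal simultaneously, they must lie on one parabola, which imposes quadratically many equations on $3n+1$ numbers. \citet{pardalos} placed many vertices on a parabola to prove that quadratic programming with one negative eigenvalue is NP-hard. Their construction uses many linear constraints, whereas we have only a box and one equation.

Quadratic lower bounds have often been derived from the 3SUM or hyperclique hypotheses, but both have been refuted \citep{alman,fischer}. We instead prove an unconditional bound in a restricted model, in the manner of \citet{es95} and \citet{erickson}. Such a bound does not follow from the number of candidate solutions, because their values depend on only $O(n)$ numbers. For example, comparisons between candidates solve 3SUM with $O(n\log^2n)$ queries \citep{klm}. Our results are the following.

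\begin{itemize}
\item For $n\geq5$ with $n\equiv1\pmod4$, we construct instances with polynomially bounded integer data and profits at most $n$ that have $(n+1)^2/4$ optimal solutions with distinct variances. No instance has more than $\binom n2+1$ optimal variances.
\item We prove that a randomized comparison-based algorithm on real data needs $\Omega(n^2/r^2)$ comparisons of objective values, even if it may freely test the feasibility of subsets and the signs of polynomials in the data of $r$ items. For constant $r\geq4$, this is matched by an $O(n^2)$-time algorithm based on a standard line arrangement.
\item We show that any $O(n^{2-\varepsilon})$-time algorithm for the relaxation with polynomially bounded integer data would find the length of the longest arithmetic progression in a subset of $\{0,\ldots,R\}$ in $O(R^{2-\varepsilon/3})$ time.
\end{itemize}

Section \ref{sec:count} presents the construction behind all three results and counts optimal solutions. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:alg} gives the matching algorithm. Section \ref{sec:ap} contains the reduction, and Section \ref{sec:con} discusses what remains open.

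\section{Number of optimal solutions of the non-convex relaxation}\label{sec:count}

\subsection{Basic solutions and an upper bound}

A pair $(S,k)$ with $S\subseteq N$ and $k\in N\setminus S$ is \textit{basic} if $F(S)<b\leq F(S\cup\{k\})$. Its \textit{basic solution} is the unique $x\in[0,1]^n$ with $g(x)=b$ that equals $1$ on $S$ and $0$ outside $S\cup\{k\}$. It lies on an edge of the cube. Filling the items in an order $\tau$ until $g(x)=b$ produces a basic solution $x^\tau$.

We associate with item $j$ the line
\[
\ell_j(s)=(2a_js+v_j)/c_j .
\]
For $s\geq0$, let $\tau(s)$ list the items in ascending order of their lines immediately to the right of $s$. Items with the same line are ordered by index. For $s>0$, this is the order that \citet{kim} use at $\delta=(s/\Phi^{-1}(\rho))^2$. The next statement is essentially their Propositions 6 and 7. We repeat the argument because we also need the conclusion about the variance.

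\begin{prop}\label{prop:greedy}
Let $x^\star$ be optimal and $s=\sqrt{v^\top x^\star}$. Then $x^{\tau(s)}$ is optimal and has variance $s^2$. In particular, the optimal solutions have at most $\binom n2+1$ different variances.
\end{prop}
\begin{proof}
Every optimal solution has $g(x)=b$, since otherwise some coordinate could be increased. Suppose $s>0$, and put
\[
\bar g(x)=a^\top x+\frac{v^\top x}{2s}+\frac s2 .
\]
Then $\bar g(x)\geq g(x)$, with equality exactly when $v^\top x=s^2$. The feasible set of the fractional knapsack problem with constraint $\bar g(x)\leq b$ thus contains $x^\star$ and is contained in that of the relaxation. Its greedy solution $x$ in the order $\tau(s)$ is therefore optimal for the relaxation. Hence $b=g(x)\leq\bar g(x)\leq b$, which gives $x=x^{\tau(s)}$ and $v^\top x=s^2$.

If $s=0$, then $x^\star$ fills the capacity using items of variance zero. These come first in $\tau(0)$, in ascending order of $a_j/c_j$, and the same conclusion holds.

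An optimal variance is thus determined by its order. Two distinct lines cross at most once, so there are at most $\binom n2+1$ orders $\tau(s)$.
\end{proof}

\subsection{Construction of instances}

It is convenient to work in coordinates that may be negative. A \textit{table} consists of vectors $w_j=(c_j,\alpha_j,\beta_j)$, $j\in N$, and constants $\alpha_0,\beta_0,z$. We write
\[
\alpha(x)=\alpha_0+\sum_{j\in N}\alpha_jx_j,\qquad
\beta(x)=\beta_0+\sum_{j\in N}\beta_jx_j,\qquad
X=\{x\in[0,1]^n:c^\top x=z\}.
\]
The table is \textit{admissible} if $\alpha_j\geq0$ and $0<c_j<z<\sum_{k\in N}c_k$ for all $j\in N$, and $\beta(x)\geq\alpha(x)^2$ on $X$. A point of $X$ is \textit{tight} if $\beta(x)=\alpha(x)^2$. Given $\mu,H>0$, we turn a table into an instance with profits $c_j$ by setting
\begin{equation}\label{eq:data}
\nu=\frac{H^2-2H\alpha_0+\beta_0}{z},\quad
a_j=\alpha_j+\mu c_j,\quad
v_j=\beta_j-2H\alpha_j+\nu c_j,\quad
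b=H-\alpha_0+\mu z.
\end{equation}
With $\zeta=z-c^\top x$, we have $b-a^\top x=H-\alpha(x)+\mu\zeta$ and $v^\top x=H^2-2H\alpha(x)+\beta(x)-\nu\zeta$. Consequently,
\begin{equation}\label{eq:Q}
Q(x):=(b-a^\top x)^2-v^\top x=(\alpha(x)-\mu\zeta)^2-\beta(x)+\Lambda\zeta,
\qquad \Lambda:=\nu+2\mu H .
\end{equation}

\begin{prop}\label{prop:table}
Fix an admissible table and $\mu>0$. For all sufficiently large $H$, the instance \eqref{eq:data} has positive data and satisfies $F(\{j\})<b<F(N)$ for all $j$. Moreover, $z_{NC}\leq z$, and the feasible solutions of value $z$ are exactly the tight points. If the table consists of integers of absolute value at most $\kappa$, the data can be taken to be integers bounded by a polynomial in $n$ and $\kappa$.
\end{prop}
\begin{proof}
The number $\nu$ grows quadratically in $H$. For large $H$, all $v_j$ are therefore positive, $H>\alpha(x)$ on the cube, and $Q>0$ at the unit vectors, where $\zeta>0$. The last two facts give $F(\{j\})<b$.

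On $X$ we have $b-a^\top x>0$, so by \eqref{eq:Q}, $g(x)-b$ has the sign of $\beta(x)-\alpha(x)^2$. Thus $g\geq b$ on $X$, with equality exactly at the tight points. A feasible solution of value greater than $z$ could be scaled down to a point of $X$ with $g<b$. Hence $z_{NC}\leq z$, and in particular $F(N)>b$.

For an integer table, take $\mu=1$ and $H=6n\kappa^2$. Then $\nu\geq(H^2-3H\kappa)/\kappa\geq3H\kappa$. It follows that $v_j\geq H\kappa-\kappa>0$, that $\alpha(x)\leq(n+1)\kappa<H$, and that $Q\geq\nu-2\kappa>0$ at the unit vectors. Multiplying $a$ and $b$ by $z$, and $v$ by $z^2$, makes the data integral without changing the feasible set.
\end{proof}

We now construct admissible tables. The main idea is to use two interleaved chains of items to represent a product $t\xi$, and to use the single equation $c^\top x=z$ to tie $\xi$ to the remaining items.

Let $T=\{t_0<\cdots<t_m\}$ with $m\geq1$, and let $U_1,\ldots,U_D$ be nonempty finite sets of reals. Put $U=U_1\times\cdots\times U_D$ and $u^0=(\min U_1,\ldots,\min U_D)$. Let $\lambda_1,\ldots,\lambda_D$ be reals with sum zero, and define
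\[
\Psi(t,u)=\sum_{d<d'}\big((u_d-\lambda_dt)-(u_{d'}-\lambda_{d'}t)\big)^2
=D\sum_d(u_d-\lambda_dt)^2-\Big(\sum_du_d\Big)^2 .
\]
For $M>0$ and $\omega\in\{0,1\}$, let
\[
K_0=M^2+D\sum_d\lambda_d^2-\omega,\qquad K_d=2(M-D\lambda_d),\qquad L(t,u)=K_0t+\sum_dK_du_d .
\]
Expanding the squares gives
\begin{equation}\label{eq:identity}
\Big(Mt+\sum_du_d\Big)^2+\Psi(t,u)=D\sum_du_d^2+\omega t^2+tL(t,u).
\end{equation}
We require $M$ and numbers $\xi_0,\ldots,\xi_{m+1}$ to satisfy
\begin{equation}\label{eq:cond}
\begin{gathered}
K_0,\ldots,K_D>0,\qquad \xi_i<L(t_i,u)<\xi_{i+1}\quad(0\leq i\leq m,\ u\in U),\\
\xi_1-\xi_0<z:=\xi_{m+1}-L(t_0,u^0).
\end{gathered}
\end{equation}

These conditions are easy to meet. Suppose that $U_d\subseteq[0,R]$ and $|\lambda_d|\leq R$ for some $R\geq1$, and that the gaps of $T$ are at least $1$. With $t_{m+1}=t_m+1$, it suffices to take
\begin{equation}\label{eq:choice}
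M\geq4DR,\qquad L(t_i,u^0)-2\leq\xi_i\leq L(t_i,u^0)-1\quad(0\leq i\leq m+1).
\end{equation}
Indeed, $3M/2\leq K_d\leq5M/2$ for $d\geq1$, so $0\leq L(t_i,u)-L(t_i,u^0)\leq5M^2/8\leq K_0-5$. Also, $L(t_0,u^0)-\xi_0\leq2<K_0-1\leq\xi_{m+1}-\xi_1$.

The table has three kinds of items.
\begin{itemize}
\item For each $d$ and consecutive elements $e<e'$ of $U_d$, there is a \textit{set item} $(e'-e)\,(K_d,\,1,\,D(e+e'))$.
\item For $1\leq i\leq m$, there is a \textit{step item} $(t_i-t_{i-1})\,(K_0,\,M,\,\xi_i+\omega(t_{i-1}+t_i))$, with variable $y_i$.
\item For $0\leq l\leq m$, there is a \textit{balancing item} $(\xi_{l+1}-\xi_l)\,(1,\,0,\,-t_l)$, with variable $y'_l$.
\end{itemize}
Put $\pi_{il}=(t_i-t_{i-1})(\xi_{l+1}-\xi_l)>0$. The constants are $z$ from \eqref{eq:cond} and
\[
\alpha_0=Mt_0+\sum_du_d^0,\qquad
\beta_0=D\sum_d(u_d^0)^2+\omega t_0^2+t_0\xi_{m+1}+\sum_{i\leq l}\pi_{il}.
\]
For $x\in[0,1]^n$, define
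\[
t=t_0+\sum_i(t_i-t_{i-1})y_i,\qquad \xi=\xi_{m+1}-\sum_l(\xi_{l+1}-\xi_l)y'_l .
\]
Define $u_d$ from the set items of $U_d$ in the same way as $t$ is defined from the step items. A \textit{prefix vector} is a binary vector whose ones precede its zeros.

\begin{prop}\label{prop:gadget}
Under \eqref{eq:cond}, the table is admissible and $\alpha(x)=Mt+\sum_du_d$. A point of the cube is tight exactly when
\begin{enumerate}
\item[(i)] $\xi=L(t,u)$ and $\Psi(t,u)=0$;
\item[(ii)] the variables of each $U_d$ form a prefix vector, and so does $y$ if $\omega=1$;
\item[(iii)] $(1-y'_0,\,y_1,\,1-y'_1,\ldots,y_m,\,1-y'_m)$ has the form $(1,\ldots,1,\theta,0,\ldots,0)$ with $\theta\in[0,1]$.
\end{enumerate}
The tight points with binary $y$ correspond bijectively to the zeros $(t_i,u)$ of $\Psi$ in $T\times U$. The only fractional variable of such a point is $y'_i\in(0,1)$.
\end{prop}
\begin{proof}
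The formula for $\alpha(x)$ is immediate, and so is $c^\top x=z+L(t,u)-\xi$. Thus $X$ is defined by $\xi=L(t,u)$.

For a set $E=\{e_0<\cdots<e_p\}$ with gaps $\Delta_j=e_j-e_{j-1}$ and associated variables $x_1,\ldots,x_p\in[0,1]$, we have
\begin{align*}
C_E&:=e_0^2+\sum_j\Delta_j(e_{j-1}+e_j)x_j-\Big(e_0+\sum_j\Delta_jx_j\Big)^2\\
&=\sum_j\Delta_j^2x_j(1-x_j)+2\sum_{j<k}\Delta_j\Delta_k(1-x_j)x_k .
\end{align*}
Hence $C_E\geq0$, with equality exactly at the prefix vectors. Next, write $\xi_{m+1}-\xi_i$ and $t_l-t_0$ as sums of gaps. This gives
\begin{align*}
Y&:=t_0\xi_{m+1}+\sum_{i\leq l}\pi_{il}+\sum_i(t_i-t_{i-1})\xi_iy_i-\sum_l(\xi_{l+1}-\xi_l)t_ly'_l-t\xi\\
&=\sum_{i\leq l}\pi_{il}(1-y_i)(1-y'_l)+\sum_{i>l}\pi_{il}\,y_iy'_l\;\geq\;0,
\end{align*}
a piecewise linear form of Young's inequality. Each term in the last line is a positive multiple of $(1-p)p'$, where the entry $p$ precedes the entry $p'$ in the sequence in (iii). Every adjacent pair of entries occurs, so $Y=0$ is equivalent to (iii).

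By the definition of the table,
\[
\beta(x)=D\sum_d(u_d^2+C_{U_d})+\omega(t^2+C_T)+t\xi+Y .
\]
On $X$, identity \eqref{eq:identity} turns this into
\[
\beta(x)-\alpha(x)^2=\Psi(t,u)+D\sum_dC_{U_d}+\omega C_T+Y .
\]
All terms are nonnegative, and the description of the tight points follows.

The balancing items have total profit $\xi_{m+1}-\xi_0>z$, and each has profit less than $z$ by \eqref{eq:cond}. The other items have total profit $\max_{u\in U}L(t_m,u)-L(t_0,u^0)<z$. The table is therefore admissible.

Finally, let $y$ be binary. Then (iii) says that $y$ is a prefix vector, say with $t=t_i$, that $y'_l=0$ for $l<i$, and that $y'_l=1$ for $l>i$. For each $u\in U$, the equation $\xi=L(t_i,u)$ determines $y'_i$, which lies in $(0,1)$ by \eqref{eq:cond}.
\end{proof}

\subsection{Instances with quadratically many optimal solutions}

\begin{thm}\label{thm:many}
For every $n\geq5$ with $n\equiv1\pmod4$, there is an instance with $n$ items whose relaxation has exactly $(n+1)^2/4$ optimal solutions, no two with the same variance. Its data are positive integers bounded by a polynomial in $n$, and every profit is $1$ or $(n+1)/2$.
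\end{thm}
\begin{proof}
Write $n=4m+1$ and $h=2m+1$. Take
\[
D=1,\quad\lambda_1=\omega=0,\quad T=\{0,\ldots,m\},\quad U_1=\{0,\ldots,h-1\},\quad M=2h,\quad \xi_i=4h^2i-2h .
\]
Then $\Psi=0$ and $L(t,u)=4h^2t+4hu$, and \eqref{eq:cond} holds. There are $h-1$ items of profit $4h$ and $h$ items of profit $4h^2$.

By Proposition \ref{prop:gadget}, there is one tight point with binary $y$ for each $0\leq i\leq m$ and $u\in U_1$. It has $\alpha(x)=2hi+u$. If instead $y_i$ is fractional, then (iii) fixes all other step and balancing variables and gives $\xi=\xi_i$. The equation $\xi=L(t,u)$ becomes $t=i-(u+\frac12)/h$, which lies in $(i-1,i)$. This yields one more tight point for each $1\leq i\leq m$ and $u\in U_1$, with $\alpha(x)=2hi-1-u$.

Altogether there are $h^2$ tight points, on which $\alpha$ takes each of the values $0,\ldots,h^2-1$ once. By Proposition \ref{prop:table}, they are the optimal solutions. Their variances are proportional to $(H-\alpha(x))^2$ and hence distinct. Finally, divide the profits by $4h$.
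\end{proof}

\begin{exam}
For $n=5$, divide $z$ and the profits of this table by $12$, and apply \eqref{eq:data} with $\mu=2/11$ and $H=17$. After rescaling, we obtain
\[
c=(1,1,3,3,3),\quad a=(13,13,72,6,6),\quad v=(3157,3399,396,21450,17094),\quad b=198 .
\]
Here $z_{NC}=11/2$, and the nine optimal solutions are given by
\[
(x_1,x_2,\theta)\in\{(0,0,\tfrac56),(1,0,\tfrac12),(1,1,\tfrac16)\},\qquad
(x_3,x_4,x_5)\in\{(0,\theta,1),(\theta,0,1),(1,0,\theta)\}.
\]
Their values of $\sqrt{v^\top x}$ are $99,110,\ldots,187$.
\end{exam}

The pruning step of \citet[Proposition 11]{kim} retains the order belonging to every optimal variance. By Proposition \ref{prop:greedy}, it retains at least $(n+1)^2/4$ orders on the instances of Theorem \ref{thm:many}. Their algorithm builds each order afresh, so it takes $\Omega(n^3)$ time. The same instances limit spatial branch-and-bound with secant underestimators of the square root, whatever the branching rule.

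\begin{prop}
For an instance of Theorem \ref{thm:many}, let $Z_1,\ldots,Z_p$ cover $[0,1]^n$. For each $i$, let $\varphi_i$ be an affine function with $\varphi_i(v^\top x)\leq\sqrt{v^\top x}$ on $Z_i$. Suppose that $c^\top x\leq z_{NC}$ whenever $x\in Z_i$ and $a^\top x+\varphi_i(v^\top x)\leq b$. Then $p\geq(n+1)^2/8$.
\end{prop}
\begin{proof}
Each optimal solution $x$ is a limit of points of value greater than $z_{NC}$ that lie in a single $Z_i$. Passing to the limit gives $b\leq a^\top x+\varphi_i(v^\top x)\leq g(x)=b$. Thus $\varphi_i$ agrees with the square root at $v^\top x$. An affine function does so at no more than two points.
\end{proof}

\section{Lower bound for comparison-based algorithms}\label{sec:lower}

\subsection{Model of computation}

Fix $n$ and an integer $r\geq2$. An \textit{$r$-local comparison algorithm} is a finite decision tree whose input is an instance with $n$ items and real data. Each leaf returns a pair $(S,k)$, and each internal node performs one of the following three-way tests.
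\begin{itemize}
\item[(T1)] Find the sign of a real polynomial, of any degree, in $b$ and the data $(c_j,a_j,v_j)$ of at most $r$ items.
\item[(T2)] Compare $F(S)$ with $b$, for any $S\subseteq N$.
\item[(T3)] Compare $\ell_k(s)$ with $\ell_l(s)$ at $s=\sqrt{v^\top x}$, for any two items $k\neq l$ and any basic solution $x$.
\item[(T4)] Compare the objective values of any two basic solutions.
\end{itemize}
Basic solutions are named by their pairs, and a test that names a non-basic pair returns ``undefined''. A randomized algorithm is a probability distribution on finitely many such trees.

The algorithm of \citet{kim} can be carried out in this model with $r=4$. Their reverse points are crossings of two lines, so comparing them and sorting the items at one of them use (T1). Greedy filling uses (T2). Their pruning bounds are variances of basic solutions and are handled by (T3). The final selection uses (T4).

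We shall build an instance with quadratically many tied optima at which no other test is sensitive to certain small perturbations. We then perturb it so that a prescribed optimum moves to the top while the others keep a fixed order.

\subsection{The base instance}

Fix a randomized algorithm, and suppose that $m=\lfloor(n-1)/(2r+3)\rfloor\geq1$. Let $\FF_0$ be the field generated by the coefficients of its finitely many polynomials. Each parameter below is chosen from an interval of positive length. We always choose it transcendental over the field generated by $\FF_0$ and the earlier parameters. This excludes only countably many values.

For $0\leq i,j\leq m$, choose
\[
u_j\in[100^j,\,2\cdot100^j],\qquad t_i\in[100^{(m+1)i},\,2\cdot100^{(m+1)i}].
\]
Any two of the products $t_iu_j$ differ by a factor of at least $25$. Apply Proposition \ref{prop:gadget} with $D=1$, $\lambda_1=0$, $\omega=1$ and $U_1=\{u_0,\ldots,u_m\}$, choosing the parameters $M,\xi_0,\ldots,\xi_{m+1}$ as in \eqref{eq:choice}. There is one tight point $x^{ij}$ for each pair $(t_i,u_j)$. We call these points the \textit{candidates}. The candidate $x^{ij}$ selects the first $i$ step items and the first $j$ set items, and $\alpha(x^{ij})=Mt_i+u_j$.

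Next, replace each of the $2m$ step and set items by a \textit{group} of at least $r+1$ \textit{pieces} whose vectors add up to the vector of that item. Choose the group sizes so that there are $n$ items in total. The coordinates of all but one piece in each group are new parameters, chosen close to equal shares. A candidate selects all or none of each group, so it remains tight.

\begin{prop}\label{prop:split}
If the pieces are sufficiently close to equal shares, the new table is admissible, and the candidates are its only tight points on edges of the cube.
\end{prop}
\begin{proof}
With equal shares, averaging the variables within each group shows that the candidates are the only points of $X$ with $\beta\leq\alpha^2$. Suppose that, along a sequence of splittings tending to equal shares, some non-candidate point of $X$ on an edge satisfies $\beta\leq\alpha^2$. Passing to a subsequence, these points lie on one edge and converge. Their limit must be a candidate. It has a fractional variable, so this edge is the only one containing it. On that edge, $c^\top x$ is strictly increasing and does not depend on the splitting. The points therefore equal the candidate, a contradiction.

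The vertices of $X$ lie on edges of the cube, and $\beta-\alpha^2$ is concave. Hence $\beta\geq\alpha^2$ on $X$. The remaining conditions of admissibility hold by continuity.
\end{proof}

Finally, choose the parameter $\mu\in[1,2]$, and then $H$ so large that Proposition \ref{prop:table} applies and
\begin{equation}\label{eq:Lambda}
\Lambda_{ij}:=\Lambda-2\mu\alpha(x^{ij})-t_i\in[\nu,2\nu]\qquad(0\leq i,j\leq m).
\end{equation}
This is possible because $\Lambda-\nu=2\mu H$ grows linearly and $\nu$ quadratically. We call the resulting instance the \textit{base instance}. Its basic solutions of value $z$ are exactly the candidates, and all others have smaller value.

Let $\FF_1$ be generated over $\FF_0$ by all parameters except the coordinates of the pieces. Let $\FF_2$ be generated over $\FF_0$ by all parameters except $\mu$ and $H$. The construction has two consequences.
\begin{itemize}
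\item[(G1)] The coordinates of any collection of pieces that omits a piece of every group are algebraically independent over $\FF_1$.
\item[(G2)] The table has entries in $\FF_2$, $\mu$ is transcendental over $\FF_2$, and $\Lambda$ is transcendental over $\FF_2(\mu)$.
\end{itemize}
For (G1), changing the omitted piece of a group is an invertible affine substitution over $\FF_1$. For (G2), $\Lambda$ is a nonconstant polynomial in $H$ over $\FF_2(\mu)$.

\begin{prop}\label{prop:lines}
The map $x\mapsto\sum_jx_jw_j$ sends distinct edges of the cube into distinct lines.
\end{prop}
\begin{proof}
It suffices to prove the following claim: if $\chi\in\{0,\pm1\}^n$, $\chi_k=0$, and $\sum_j\chi_jw_j$ is a multiple of $w_k$, then $\chi=0$. Indeed, the claim implies that edges with different free variables have non-parallel images, and that distinct edges with the same free variable have images on distinct parallel lines.

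Suppose that $\chi_l\neq\chi_{l'}$ for two pieces $l,l'\neq k$ of one group. Use the group sums to eliminate $w_{l'}$ and one piece other than $k$ from every other group. Then $w_l$ has a nonzero coefficient in $\sum_j\chi_jw_j$. Being a multiple of $w_k\neq0$ imposes a nontrivial linear equation on $w_l$, contrary to (G1).

Thus $\chi$ is constant on each group, apart from its entry at $k$. If $k$ is a piece, reset $\chi_k$ to the constant of its group. Now $W=\sum_j\chi_jw_j$ is a signed sum of the vectors of the unsplit table, and it is still a multiple of $w_k$. If $k$ is a piece, then $W=0$ by (G1), because $W\in\FF_1^3$. If $k$ is a balancing item, the second coordinate of $w_k$ is zero.

In both cases, the second coordinate of $W$ vanishes. It is a signed sum of the numbers $u_j-u_{j-1}$ and $M(t_i-t_{i-1})$, so $\chi$ vanishes on all pieces. Let $\chi'_0,\ldots,\chi'_m$ be its entries on the balancing items. If $k$ is a piece, then $\sum_l\chi'_l(\xi_{l+1}-\xi_l)=0$. If $k$ is the balancing item with index $i$, then $\chi'_i=0$ and
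\[
\sum_{l\neq i}\chi'_l(\xi_{l+1}-\xi_l)(t_l-t_i)=0.
\]
In either case, the algebraic independence of the parameters gives $\chi=0$.
\end{proof}

By a \textit{perturbation} we mean a change of the coordinates $\alpha_j,\beta_j$ of the pieces, followed by \eqref{eq:data} with the same constants. It leaves the profits, the capacity and the balancing items unchanged. We continue to identify basic solutions, including candidates, by their pairs.

\begin{prop}\label{prop:stable}
A sufficiently small perturbation of the base instance preserves the set of basic pairs. It also preserves the answer to every test of the algorithm, except for tests (T4) between two distinct candidates.
\end{prop}
\begin{proof}
There are finitely many tests. By continuity, it suffices to show that each tested quantity is nonzero at the base instance or remains zero under all perturbations.

(T1) Substitute $b$ and the data of the balancing items. What remains is a polynomial over $\FF_1$ in the data of at most $r$ pieces. The map $w_j\mapsto(c_j,a_j,v_j)$ is linear and invertible over $\FF_1$, so these data are algebraically independent by (G1). The polynomial is therefore identically zero or nonzero at the base instance.

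(T2) Suppose that a binary vector has $g(x)=b$, so that $Q(x)=0$. If $\zeta\neq0$, then \eqref{eq:Q} gives $\Lambda\in\FF_2(\mu)$, contrary to (G2). If $\zeta=0$, then $x$ is a candidate by Proposition \ref{prop:split}, but no candidate is binary. Hence $F(S)\neq b$ for all $S$. In particular, the basic pairs are preserved, and their solutions vary continuously.

(T4) Along an edge, write $\alpha=\alpha'+\alpha''\zeta$ and $\beta=\beta'+\beta''\zeta$, with coefficients in $\FF_2$. A non-candidate basic solution on this edge has $\zeta\neq0$ and $Q=0$. Thus
\begin{equation}\label{eq:laurent}
-\Lambda=\frac{(\alpha')^2-\beta'}{\zeta}+\big(2\alpha'(\alpha''-\mu)-\beta''\big)+(\alpha''-\mu)^2\zeta .
\end{equation}
By (G2), $\zeta$ is transcendental over $\FF_2(\mu)$. If two such solutions have the same value, and hence the same $\zeta$, the three coefficients in \eqref{eq:laurent} must agree for their edges. Since $\mu$ is transcendental over $\FF_2$, the last coefficient determines $\alpha''$. The middle one then determines $\alpha'$ and $\beta''$, and the first determines $\beta'$. The two edges thus map into the same line, and they coincide by Proposition \ref{prop:lines}. Distinct basic solutions therefore tie only if both are candidates.

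(T3) At a basic solution, $s=b-a^\top x=H-\alpha(x)+\mu\zeta$. Hence
\[
\ell_k(s)-\ell_l(s)=\Big(\frac{\beta_k}{c_k}-\frac{\beta_l}{c_l}\Big)-2(\alpha(x)-\mu\zeta)\Big(\frac{\alpha_k}{c_k}-\frac{\alpha_l}{c_l}\Big).
\]
The two differences of ratios lie in $\FF_2$. They are not both zero, because $w_k$ and $w_l$ are not parallel, as shown in the proof of Proposition \ref{prop:lines}. If $x$ is not a candidate, then $\alpha(x)-\mu\zeta=\alpha'+(\alpha''-\mu)\zeta$ is transcendental over $\FF_2$, so the expression is nonzero. If $x$ is a candidate, then $\zeta=0$ and $\alpha(x)\in\FF_1$. The expression is nonzero by (G1) when $k$ or $l$ is a piece, since each group has at least three pieces. When both are balancing items, it is the difference of two distinct elements of $T$.
\end{proof}

\subsection{Promoting a single candidate}

It remains to control comparisons between candidates. We use the widely separated products $t_iu_j$ to fix their order. The idea of defeating comparisons by separating scales is due to \citet{klmz}.

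\begin{prop}\label{prop:promote}
There are arbitrarily small perturbations $I_0$ and $I_{pq}$, $1\leq p,q\leq m$, of the base instance with the following properties. In $I_{pq}$, the candidate $x^{pq}$ is the only optimal basic solution. The values of the other candidates are in the same strict order in $I_{pq}$ as in $I_0$.
\end{prop}
\begin{proof}
Let $e_0=e'_0=0$. For $I_0$, let $e_i=e'_j=-3$ for all $i,j\geq1$. For $I_{pq}$, change only $e_p$ and $e'_q$, both to $1$. Put $A_0=B_0=A'_0=B'_0=0$ and, for $i,j\geq1$,
\[
A_i=\frac{e_it_i}{2},\qquad B_i=2Mt_iA_i+3t_iu_0,\qquad
A'_j=\frac{e'_ju_j}{2M},\qquad B'_j=2u_jA'_j+3t_0u_j .
\]
Add $\varepsilon(0,A_i-A_{i-1},B_i-B_{i-1})$ to one piece of the $i$th step item. Add $\varepsilon(0,A'_j-A'_{j-1},B'_j-B'_{j-1})$ to one piece of the $j$th set item. On the edge of $x^{ij}$, whose free variable is $y'_i$, we now have
\[
\alpha=Mt_i+u_j+\varepsilon(A_i+A'_j),\qquad
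\beta=(Mt_i+u_j)^2+t_i\zeta+\varepsilon(B_i+B'_j).
\]
Substitute these into \eqref{eq:Q}. At $\varepsilon=\zeta=0$, we obtain $\partial Q/\partial\zeta=\Lambda_{ij}$ and
\[
E_{ij}:=\frac{\partial Q}{\partial\varepsilon}
=t_iu_j(e_i+e'_j)-3t_iu_0\,\mathbf 1_{i\geq1}-3t_0u_j\,\mathbf 1_{j\geq1}.
\]
By the implicit function theorem, the value $z-\zeta$ of this candidate is
\[
z+\varepsilon E_{ij}/\Lambda_{ij}+O(\varepsilon^2).
\]

We have $E_{00}=0$. If exactly one of $i,j$ is zero, then $E_{ij}/(t_iu_j)\in\{-6,-2\}$. If both are positive, then $E_{ij}/(t_iu_j)$ lies between $e_i+e'_j-0.12$ and $e_i+e'_j$. Thus $E_{pq}>0$ in $I_{pq}$. In every other case with $(i,j)\neq(0,0)$, \eqref{eq:Lambda} gives
\[
-7t_iu_j\leq\nu E_{ij}/\Lambda_{ij}\leq-t_iu_j .
\]
These intervals are negative, pairwise disjoint, and independent of $(p,q)$. For small $\varepsilon>0$, they determine the same order in all the instances, and $x^{pq}$ is the best candidate in $I_{pq}$. The non-candidates have values below $z$ by continuity, and some basic solution is optimal by Proposition \ref{prop:greedy}. Hence $x^{pq}$ is the only optimal basic solution of $I_{pq}$.
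\end{proof}

\begin{thm}\label{thm:lower}
Let $r\geq2$ and $m=\lfloor(n-1)/(2r+3)\rfloor\geq1$. Suppose that a randomized $r$-local comparison algorithm returns an optimal basic pair with probability at least $1/2$ on every instance with $n$ items and positive real data. Then it performs at least $(m^2-2)/4$ tests (T4) in the worst case, regardless of the number of tests (T1)--(T3).
\end{thm}
\begin{proof}
Take the instances of Proposition \ref{prop:promote} close enough to the base instance that Proposition \ref{prop:stable} applies, the data stay positive, and $F(\{j\})<b<F(N)$. Suppose that each tree performs at most $C$ tests (T4) on $I_0$. For one tree, mark the candidates that occur in these tests or in its output. At most $2C+1$ candidates are marked.

If $x^{pq}$ is unmarked, the two propositions show that the tree follows the same path on $I_{pq}$ as on $I_0$. Its output is then wrong for $I_{pq}$. Each tree is therefore correct on at most $2C+1$ of the $m^2$ instances $I_{pq}$. Averaging over the trees gives $2C+1\geq m^2/2$.
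\end{proof}

\section{Quadratic-time algorithm for the non-convex relaxation}\label{sec:alg}

The matching upper bound uses a standard technique of low-rank optimization, the enumeration of the faces of an arrangement (see, e.g., \citealp{allemand}). For a cell of the arrangement of the lines $\ell_j$, its \textit{lower set} consists of the items whose lines pass below it. Algorithm \ref{alg} represents each set only by its three totals of $c_j$, $a_j$ and $v_j$.

\begin{algorithm}[ht]
\caption{Solving the non-convex relaxation}\label{alg}
\begin{algorithmic}[1]
\State Construct the arrangement of the distinct lines among $\ell_1,\ldots,\ell_n$.
\State Traverse the cells and compute the totals of their lower sets.
\For{each edge of the arrangement}
\State $S\gets$ the lower set of the cell immediately below the edge
\For{each item $k$ whose line contains the edge, in order of index}
\State If $(S,k)$ is basic, evaluate its solution and keep the best pair found.
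\State $S\gets S\cup\{k\}$
\EndFor
\EndFor
\State \Return the basic solution of the best pair
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Algorithm \ref{alg} solves the non-convex relaxation with $O(n^2)$ arithmetic operations, comparisons and square roots. It can be carried out as a $4$-local comparison algorithm with $O(n^2)$ tests.
\end{thm}
\begin{proof}
Every evaluated solution is feasible. Let $s$ be as in Proposition \ref{prop:greedy}. A vertical line immediately to the right of $s$ contains no vertex and meets the lines in the order $\tau(s)$. The basic pair of $x^{\tau(s)}$ is examined at one of the edges that it crosses. The output is therefore optimal.

The arrangement can be constructed in $O(n^2)$ time, also in degenerate cases \citep{eos}. The construction tests signs of polynomials in the coefficients of at most four lines. Crossing an edge changes the totals by those of one line, so the traversal takes $O(n^2)$ time. Each line contains at most $n$ edges, so at most $n^2$ pairs are examined. A pair requires at most two tests (T2), one quadratic equation and one test (T4). The best pair is stored as an edge and an item, from which its solution is recovered in $O(n)$ time.
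\end{proof}

For every fixed $r\geq4$, Theorems \ref{thm:lower} and \ref{thm:upper} show that the relaxation has complexity $\Theta(n^2)$ in the model of Section \ref{sec:lower}.

\section{Reduction from arithmetic progressions}\label{sec:ap}

Theorem \ref{thm:lower} does not cover algorithms that perform general arithmetic on sums of many items. For these we give a reduction, using Proposition \ref{prop:gadget} with several sets $U_d$.

The longest arithmetic progression in a set $A\subseteq\{0,\ldots,R\}$ can be found in $O(R^2)$ time \citep{ericksonap}. For fixed $k$, the hyperclique algorithm of \citet{fischer} and a reduction of \citet{dudek} detect a $k$-term progression in $O(R^{2-\varepsilon_k})$ time. The saving $\varepsilon_k$ obtained in this way tends to zero as $k$ grows. We know of no truly subquadratic algorithm for the longest progression. Running times below refer to the word RAM.

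\begin{prop}\label{prop:ap}
Given a nonempty set $A\subseteq\{0,\ldots,R\}$ and $2\leq k\leq R$, one can construct in $O(kR)$ time an instance and an integer $z$ such that $z_{NC}\geq z$ if and only if $A$ contains a $k$-term arithmetic progression. The number of items satisfies $R\leq n\leq(k+2)R$. The data and $z$ are positive integers bounded by a polynomial in $n$ that does not depend on $k$.
\end{prop}
\begin{proof}
Take $D=k$, $U_d=A$, $\lambda_d=d-(k+1)/2$, $T=\{1,\ldots,R\}$ and $\omega=1$. In \eqref{eq:choice}, take $M=4kR$ and $\xi_i=L(t_i,u^0)-1$. The table has $k(|A|-1)+2R-1$ items. It is integral, because $2\lambda_d$ and $k\sum_d\lambda_d^2=\sum_{d<d'}(d-d')^2$ are integers. Its entries are bounded by a fixed polynomial in $R$, since $k\leq R$. It can be computed in $O(kR)$ time, using $\sum_{i\leq l}\pi_{il}=\sum_l(t_l-t_0)(\xi_{l+1}-\xi_l)$.

The equation $\Psi(t,u)=0$ says that $u_{d+1}-u_d=t$ for all $d<k$. By Proposition \ref{prop:gadget}, the tight points correspond to the $k$-term progressions in $A$. Proposition \ref{prop:table} gives the required instance.
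\end{proof}

\begin{thm}\label{thm:ap}
Let $0<\varepsilon\leq1$. Suppose that $z_{NC}\geq z$ can be decided in $O(n^{2-\varepsilon})$ time for polynomially bounded integer data. Then, for every $2\leq k\leq R$, a $k$-term progression in $A\subseteq\{0,\ldots,R\}$ can be detected in $O((kR)^{2-\varepsilon})$ time. Moreover, the length of the longest progression in $A$ can be computed in $O(R^{2-\varepsilon/3})$ time.
\end{thm}
\begin{proof}
The first statement follows from Proposition \ref{prop:ap}. For the second, let $k_0=\lceil R^{\varepsilon/3}\rceil$. A progression with more than $k_0$ terms has difference at most $R/k_0$. For each such difference, one scan of $\{0,\ldots,R\}$ finds the longest progression. These scans take $O(R^{2-\varepsilon/3})$ time in total. If they find a progression with more than $k_0$ terms, the longest one found is the answer. Otherwise, a binary search over $k\leq k_0$ finishes in time
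\[
O\big((k_0R)^{2-\varepsilon}\log R\big)=O\big(R^{2-\varepsilon/3-\varepsilon^2/3}\log R\big)=O(R^{2-\varepsilon/3}).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

The running time for the non-convex relaxation of the CKP can be reduced from $O(n^3\log n)$ to $O(n^2)$, and no further by $r$-local comparison algorithms with fixed $r$. Quadratically many optimal solutions already occur with small integer data and two different profits.

Several questions remain. The largest number of optimal variances lies between about $n^2/4$ and $n^2/2$, and we do not know the constant. Theorem \ref{thm:lower} uses real data of widely different magnitudes, and we do not prove it for polynomially bounded integers. For unrestricted algorithms, Theorem \ref{thm:ap} is a reduction rather than an unconditional bound. Finally, our lower bounds concern the exact solution of the relaxation. They do not restrict algorithms that only approximate $z_{NC}$ or the CKP.

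\begin{thebibliography}{99}

\bibitem[Allemand et~al.(2001)]{allemand}
Allemand K, Fukuda K, Liebling TM, Steiner E (2001) A polynomial case of unconstrained zero-one quadratic optimization. Mathematical Programming 91:49--52

\bibitem[Alman and Vassilevska~Williams(2026)]{alman}
Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783

\bibitem[Atamt{\"u}rk and Narayanan(2009)]{an09}
Atamt{\"u}rk A, Narayanan V (2009) The submodular knapsack polytope. Discrete Optimization 6(4):333--344

\bibitem[Balas and Zemel(1980)]{balas}
Balas E, Zemel E (1980) An algorithm for large zero-one knapsack problems. Operations Research 28(5):1130--1154

\bibitem[Dantzig(1957)]{dantzig}
Dantzig GB (1957) Discrete-variable extremum problems. Operations Research 5(2):266--288

\bibitem[Dudek et~al.(2026)]{dudek}
Dudek B, Fischer N, Gokaj G, Jin C, K{\"u}nnemann M, Mao X, Red\v{z}i\'c M (2026) Classifying identities: subcubic distributivity checking and hardness from arithmetic progression detection. arXiv:2603.28843

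\bibitem[Edelsbrunner et~al.(1986)]{eos}
Edelsbrunner H, O'Rourke J, Seidel R (1986) Constructing arrangements of lines and hyperplanes with applications. SIAM Journal on Computing 15(2):341--363

\bibitem[Eppstein(1996)]{eppstein}
Eppstein D (1996) Zonohedra and zonotopes. Mathematica in Education and Research 5(4):15--21

\bibitem[Erickson(1999a)]{ericksonap}
Erickson J (1999a) Finding longest arithmetic progressions. Manuscript

\bibitem[Erickson(1999b)]{erickson}
Erickson J (1999b) Lower bounds for linear satisfiability problems. Chicago Journal of Theoretical Computer Science 1999(8)

\bibitem[Erickson and Seidel(1995)]{es95}
Erickson J, Seidel R (1995) Better lower bounds on detecting affine and spherical degeneracies. Discrete \& Computational Geometry 13:41--57

\bibitem[Fischer(2026)]{fischer}
Fischer N (2026) The hyperclique hypothesis is false. arXiv:2611.03880

\bibitem[Goyal and Ravi(2010)]{goyal}
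Goyal V, Ravi R (2010) A PTAS for the chance-constrained knapsack problem with random item sizes. Operations Research Letters 38(3):161--164

\bibitem[Kane et~al.(2017)]{klmz}
Kane DM, Lovett S, Moran S, Zhang J (2017) Active classification with comparison queries. In: Proceedings of the 58th IEEE Symposium on Foundations of Computer Science, pp 355--366

\bibitem[Kane et~al.(2019)]{klm}
Kane DM, Lovett S, Moran S (2019) Near-optimal linear decision trees for $k$-SUM and related problems. Journal of the ACM 66(3):16

\bibitem[Kim and Lee(2024)]{kim}
Kim J, Lee K (2024) Non-convex relaxation and 1/2-approximation algorithm for the chance-constrained binary knapsack problem. arXiv:2403.06686

\bibitem[Pardalos and Vavasis(1991)]{pardalos}
Pardalos PM, Vavasis SA (1991) Quadratic programming with one negative eigenvalue is NP-hard. Journal of Global Optimization 1:15--22

\bibitem[R{\"o}rig et~al.(2009)]{rorig}
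R{\"o}rig T, Witte N, Ziegler GM (2009) Zonotopes with large 2D-cuts. Discrete \& Computational Geometry 42:527--541

\end{thebibliography}
\end{document}
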